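# The Cost of Doubting a Prior Network: Conditional Lower Bounds for Averaging over Bayesian-Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman, Geiger, and Chickering (1995) give a network structure a prior probability proportional to $\kappa^\delta$, where $\delta$ counts its arc differences from the user's prior network. We study the cost of averaging over this prior, with no data. For $n$ variables and $\lambda=\kappa n^2$, the prior expects $O(\lambda)$ differences, and rejection sampling takes expected time at most $e^{\lambda/2}\mathrm{poly}(n)$. We give conditional lower bounds that nearly match this time. They apply when $\kappa$ is a nonincreasing, efficiently computable function of $n$ with $\lambda\le n/\ln^3 n$, and they use prior networks with at most two parents and two children per node.

First, if $\lambda\ge n^\epsilon$, it is NP-hard to estimate the probability that one variable causes another to within $1/2-\epsilon$. Second, if $\lambda/\ln^2 n\to\infty$, the gap exponential-time hypothesis excludes time $e^{o(\lambda/\ln n)}\mathrm{poly}(n)$ for this task. Finally, if $\lambda/\ln n\to\infty$, an exponential form of Feige's random 3-SAT hypothesis excludes time $e^{o(\lambda)}\mathrm{poly}(n)$, for unrestricted parent sets and a small constant error. Under that hypothesis, polynomial time ends at $\kappa=\Theta(\ln n/n^2)$.

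**Keywords:** Bayesian networks, prior network, structure priors, model averaging, computational complexity

## 1 Introduction

In the approach of Heckerman, Geiger, and Chickering (1995), whom we call HGC, a user records what is known about a domain in a *prior network* $P$. To allow for mistakes in $P$, HGC give every structure $B$ the prior probability

$$\pi(B)=\kappa^{\delta(B)}/Z, \tag{1}$$

where $\delta(B)$ is the number of arcs in exactly one of $B$ and $P$ (their Equation 42). They also propose to evaluate a causal assertion by adding the probabilities of the structures that make it.

Finding the most probable structure given a database is NP-hard. One might hope that this difficulty comes entirely from the data. With an empty database, the most probable structure is $P$ itself, and a small $\kappa$ keeps the prior close to $P$. In this paper, we show that averaging is hard even then.

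The cost is governed by $\lambda=\kappa n^2$. Whenever $P$ is an allowed structure, we have $Z\ge1$, so $E(2^\delta)\le(1+2\kappa)^{n^2}$ and $E(\delta)\le3\lambda$. Thus, $\lambda$ bounds the number of mistakes that the user expects, up to a constant. The naive algorithm perturbs $P$ at random until the result is acyclic, and needs at most $e^{\lambda/2}$ trials on average (Section 3).

Our lower bounds concern confident users, for whom $\lambda\le n/\ln^3n$, and require $\kappa$ to be nonincreasing in $n$ and efficiently computable. In Section 5, we show that once $\lambda\ge n^\epsilon$, it is NP-hard to estimate a causal probability appreciably better than by answering $1/2$. Under the gap exponential-time hypothesis, and for $\lambda/\ln^2n\to\infty$, the exponent of the naive algorithm is optimal up to a factor of order $\ln n$. These results hold for every limit $k\ge2$ on the number of parents. In Section 6, we remove the logarithmic factor under an average-case assumption, for unrestricted parent sets and a small constant error.

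## 2 Background

Let $U=\{x_1,\ldots,x_n\}$, and let $P$ be a directed acyclic graph on $U$. A *structure* is a directed acyclic graph on $U$ in which each node has at most $k$ parents. The choice $k=n-1$ imposes no restriction. Equation 1 defines a distribution on structures. The arcs of $P$ are *old*, and all other possible arcs are *new*.

The *arc probability* of $(x,y)$ is the probability under $\pi$ of the arc $x\to y$. Its *causal probability* is the probability of a directed path from $x$ to $y$.

We call $\kappa=\kappa(n)$ *regular* if it is rational, nonincreasing, computable in time $\mathrm{poly}(n)$, and satisfies

$$n^{-2}\le\kappa\le 1/(n\ln^3n)$$

for large $n$. We write $L=\ln(1/\kappa)$, so that $\ln n\le L\le2\ln n$.

Algorithms may be randomized, and an estimate need only be correct with probability $2/3$. Repetition makes the failure probability negligible. We use three complexity assumptions, one at a time.

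**Assumption 1 (ETH)** *Satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$* [Impagliazzo et al., 2001].

**Assumption 2 (Gap-ETH)** *For some $\rho>0$, no algorithm running in time $2^{o(N)}$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\rho N$ clauses* [Dinur, 2016; Manurangsi and Raghavendra, 2017].

**Assumption 3 (Random 3-SAT)** *For every constant $D$, no algorithm running in time $2^{o(t)}$ answers "unsatisfiable" with probability at least $2/3$ on at least half of the 3-CNF formulas with $t$ variables and $Dt$ clauses, and with probability at most $1/3$ on each satisfiable one.*

Here, a formula is a sequence of clauses, each on three distinct variables. Assumption 3 strengthens a hypothesis of Feige (2002) from polynomial to subexponential time. The lower bounds of Schoenebeck (2008) for semidefinite relaxations support it.

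Our worst-case reductions start from the following promise problem.

GAP-IS
INSTANCE: A graph $H_0$ with $t$ vertices and maximum degree at most $\Delta_0$, and an integer $0\le\alpha_0\le t$.
QUESTION: Is the independence number $\alpha(H_0)$ at least $\alpha_0+\gamma t$ (yes), or at most $\alpha_0-\gamma t$ (no)?

For suitable constants $\Delta_0$ and $\gamma>0$, this problem is NP-hard [Papadimitriou and Yannakakis, 1991; Arora et al., 1998]. The reduction from gap 3-SAT has linear size, so Assumption 2 excludes time $2^{o(t)}$. By the quasilinear PCP theorem [Dinur, 2007], Assumption 1 excludes time $\exp(O(t/\ln^b t))$ for some constant $b$.

## 3 Averaging over Structures: Previous Work

When $k=1$, the matrix-tree theorem gives $Z$ and all arc probabilities in polynomial time [Tutte, 1948; Meilă and Jaakkola, 2006]. For larger $k$, averaging of arcs and sampling are possible in time exponential in $n$ [Tian and He, 2009; Talvitie et al., 2019]. Chickering (1996) shows that optimization is NP-hard, and Harviainen and Koivisto (2023) show that exact summation is #P-hard. These reductions are free to choose a database or local weights. In our problem, the only input is an acyclic graph, which is itself the optimum.

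The constant $Z$ cancels when two structures are compared, but it is needed when $\kappa$ is to be learned. For related priors, Imoto et al. (2004) and Werhli and Husmeier (2007) bound it by ignoring acyclicity. Scutari et al. (2026) do the same for a prior whose local term counts a reversal as one difference instead of two. For that term, their calibration makes $\lambda$ about equal to the anticipated number of mistakes. We know of no earlier lower bound in terms of $\lambda$.

Ignoring acyclicity also gives the naive algorithm. Let $\nu$ be the distribution on directed graphs in which the parent sets $\Pi_i$ are independent, with

$$\nu(\Pi_i=S)=\kappa^{|S\,\triangle\,\Pi_i(P)|}/Z_i,\qquad S\subseteq U\setminus\{x_i\},\quad |S|\le k.$$

We can compute $Z_i$ and sample $\Pi_i$ in polynomial time by grouping the sets $S$ according to their numbers of old and new parents. Let $\phi=\nu(\text{acyclic})$. Then

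$$\pi=\nu(\,\cdot\mid\text{acyclic}),\qquad Z=\phi\prod_iZ_i. \tag{2}$$

The following bound is elementary, and we claim no novelty for it.

**Theorem 1** *For all $P$, $k$, and rational $0<\kappa\le1$, we have $\phi\ge e^{-\lambda/2}$. Hence, in expected time $e^{\lambda/2}$ times a polynomial in the input size, we can sample from $\pi$, estimate arc and causal probabilities to any fixed additive error, and estimate $Z$ to any fixed relative error.*

**Proof:** Number the nodes in a topological order of $P$. Removing a later node from a parent set of $x_i$ respects the limit $k$ and divides the weight by $\kappa$. Therefore, $x_i$ has no later parent with probability at least $(1+\kappa)^{-(n-i)}$. The product of these bounds is at least $e^{-\lambda/2}$. The rest follows from Equation 2 by repeated sampling from $\nu$. □

## 4 The Probability of Acyclicity

In this section, we assume that each node of $P$ has at most two parents, that $k\ge2$, and that $\kappa n\le1/8$. Then $1\le Z_i\le(1+\kappa)^{n-1}\le2$.

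**Lemma 2** *The distribution $\nu$ has the following properties.*

*(a) Any $j$ given old arcs are all absent with probability at most $(2\kappa)^j$.*

*(b) A node with no parents in $P$ has no parent in a given set $O$ of other nodes with probability at most $e^{-\kappa|O|/2}$.*

*(c) Condition on which old arcs are present and on the absence of any given new arcs. Then any $j$ other new arcs are all present with probability at most $\kappa^j$, and all absent with probability at least $(1+\kappa)^{-j}$.*

**Proof:** For (a), the parent sets that omit $j_i\ge1$ given old parents of $x_i$ have total weight at most $\kappa^{j_i}(1+\kappa)^{n-1}\le2\kappa^{j_i}$. Multiply over nodes. For (b), the singleton parent sets in $O$ have total probability at least $\kappa|O|/2$. For (c), deleting a new arc preserves the conditions and divides the weight by $\kappa$. □

Given a set $F$ of old arcs, call $(u,v)$ *linked* if $u=v$ or if $P\setminus F$ has a directed path from $u$ to $v$.

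**Lemma 3** *Let $F$ be a set of old arcs with distinct heads, and let $A$ be a set of new arcs. Divide the linked pairs into $R_0$ light pairs and $R_1$ heavy pairs. Suppose that every sequence of $K+1$ heavy pairs $(u_i,v_i)$, with repetition allowed, has some $v_i\to u_{i+1}$ in $A$. If*

$$\theta=\kappa R_0\sum_{j=0}^K(\kappa R_1)^j\le\frac13,$$

*then $\phi\ge\frac14(\kappa/2)^{|F|}(1+\kappa)^{-|A|}$.*

**Proof:** The head of an arc of $F$ loses that arc and no other old arc with probability at least $\kappa/2$. By Lemma 2(a), the remaining nodes lose no old arc with probability at least $1-4\kappa n\ge1/2$. Given that exactly the old arcs in $F$ are absent, all of $A$ is absent with probability at least $(1+\kappa)^{-|A|}$. Condition on these events.

Every simple cycle contains a new arc. Removing its $j$ new arcs leaves $j$ paths, possibly of length zero, whose ends form a cyclic sequence of linked pairs. This sequence determines the new arcs, which are all present with probability at most $\kappa^j$.

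Because $A$ is absent, the sequence contains a light pair and never has $K+1$ heavy pairs in a row. After rotation, it consists of blocks, each made of one light pair followed by at most $K$ heavy pairs. Thus, a cycle exists with probability at most $\sum_{i\ge1}\theta^i\le1/2$. □

## 5 Worst-Case Lower Bounds

The idea of the construction is that a path in $P$ has a price. If many nodes lie upstream of it and many lie downstream, then it forbids many new arcs, and the prior may gain weight by cutting it. We attach trees of two sizes to a core graph. Paths between two small trees will be tolerated, whereas almost all other paths between trees must be cut.

This pattern of demands is that of skew multicut, which Kratsch et al. (2015) show to be NP-hard in acyclic graphs. Our task is to make the uniform penalty in Equation 1 enforce these demands.

### 5.1 The Prior Network

Fix a regular $\kappa$, a limit $k\ge2$, and constants $\Delta$ and $0<\eta<1$. Let $H=(V,E)$ be a graph of maximum degree at most $\Delta$, with its vertices in a fixed order. Put

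$$m=|V|+|E|,\qquad f=m-\alpha(H).$$

We assume that $m\le c_0\lambda/\ln n$ for a small constant $c_0=c_0(\eta)$, and that $n$ is large in terms of $\eta$ and $\Delta$. Choose powers of two $s$ and $\ell$ with

$$\frac{\eta L}{256}\le\kappa ms^2\le\frac{\eta L}{16},\qquad \frac{256L}{\eta^2}\le\kappa ms\ell\le\frac{1024L}{\eta^2}. \tag{3}$$

Because $\kappa m\to0$, we have $\ell\ge s\ge2$.

An *in-tree* is a complete binary tree directed toward its root, and an *out-tree* is one directed away from its root. A tree is *small* if it has $s$ leaves and *large* if it has $\ell$ leaves. We build $P$ as follows.

1. For each vertex $v$, take a small in-tree with root $a_v$, a small out-tree with root $b_v$, and a directed path from $a_v$ to $b_v$. The interior of this path has one *entry* node for each edge from an earlier vertex, followed by one *exit* node for each edge to a later vertex. The *middle arc* separates $a_v$ and the entries from the exits and $b_v$.
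2. For each edge $e$, take a large in-tree with root $a_e$, a large out-tree with root $b_e$, and a *hub* $w_e$, with arcs $a_e\to w_e\to b_e$.
3. If $e$ joins $v$ to a later vertex $u$, add a *connector* arc from the exit of $v$ for $e$ to $w_e$, and another from $w_e$ to the entry of $u$ for $e$.

The entries, exits, and hubs are the *core nodes*, and the arcs outside the trees are the *core arcs*. Every node has at most two parents and two children. The graph is acyclic, because hubs lead only from earlier vertices to later ones.

By Equation 3, the number of nodes is at most

$$4m\ell+3m=O_\eta\big(\sqrt{mL/\kappa}\big)=O_\eta\big(n\sqrt{mL/\lambda}\big).$$

This is at most $n$ when $c_0$ is small. We add isolated nodes to reach exactly $n$.

### 5.2 Cutting Along a Vertex Cover

**Lemma 4** $\phi\ge\exp(-L(f+\eta m/2))$.

**Proof:** Let $C$ be a minimum vertex cover of $H$. Put in $F$ the middle arc of each vertex in $C$. For each edge $e$, also put in $F$ the arc $a_e\to w_e$ if the earlier endpoint of $e$ is in $C$, and the arc $w_e\to b_e$ otherwise. These arcs have distinct heads, and $|F|=|C|+|E|=f$.

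Consider a hub $w_e$ in $P\setminus F$. If the earlier endpoint is in $C$, then all ancestors of $w_e$ are exits of that endpoint. Otherwise, the later endpoint is in $C$, and all descendants of $w_e$ are entries of that endpoint.

Two facts follow. First, a path from an in-tree to an out-tree contains no hub, and so joins the two small trees of one vertex. Second, every path contains at most two hubs, and hence at most $3\Delta+2$ core nodes. Each node is therefore linked with $O_\Delta(1)$ core nodes.

Call a linked pair heavy if it runs from an in-tree to an out-tree. Any other linked pair is trivial, lies in one tree, or includes a core node. Thus, $R_0=O(n\ln n)$ and $\kappa R_1\le4\kappa ms^2\le L$.

Let $A$ contain every arc from a node of a small out-tree to a node of a small in-tree. Lemma 3 applies with $K=1$, because $\theta=O(\kappa n\ln^2n)\to0$. Finally, $\kappa|A|\le4\kappa s^2m^2\le\eta mL/4$, and $4\cdot2^f\le e^{\eta mL/4}$ for large $n$. □

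### 5.3 Typical Structures

We now show that there is no substantially cheaper way to avoid cycles. The following definitions depend only on which old arcs are present.

Each tree has two halves, one for each neighbor of its root within the tree. The tree is *spoiled* if, in each half, at least half of the leaves have an absent arc on their tree path to the root. A *fault* is an absent core arc, which has weight one, or a spoiled tree, which has weight two. Let $W$ be the total weight of the faults.

**Lemma 5** *For $w\le2m$, we have $\nu(W\ge w)\le\exp(-L(w-\eta m/4))$.*

**Proof:** We may assume $w>0$. For one half of a tree, let $X$ be the average, over its leaves, of the number of absent arcs between the leaf and the root. Define $X'$ similarly for the other half. The indicator that the tree is spoiled is at most $(2X)(2X')$. Each of $X$ and $X'$ is a combination of absence indicators, with nonnegative coefficients summing to at most $\log_2n$.

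Multiply these bounds over a given set of faults of total weight $w'$, and expand. Different factors involve disjoint sets of arcs. By Lemma 2(a), the faults all occur with probability at most $(4\kappa\log_2n)^{w'}$. There are at most $8m$ possible faults, so

$$\nu(W\ge w)\le2^{8m}(4\kappa\log_2n)^w\le\exp(-Lw+O(m\ln\ln n)).\qquad\Box$$

A vertex is *damaged* if there is a fault in its path, its two trees, or the connectors that touch its path. The *in-side* of an edge $e$ consists of its in-tree and the arc $a_e\to w_e$. The *out-side* consists of $w_e\to b_e$ and its out-tree. A side is damaged if it has a fault. Each fault belongs to exactly one vertex or side.

We distinguish three types of *channel*:

1. an edge with neither side damaged;
2. an undamaged vertex that has an edge to a later vertex with undamaged out-side;
3. an undamaged vertex that has an edge from an earlier vertex with undamaged in-side.

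A graph is *leaky* if it has at least $\eta m$ channels of one type.

**Lemma 6** $\nu(\text{leaky and acyclic})\le e^{-3mL}$.

**Proof:** Condition on a leaky pattern of old arcs, and take $r=\lceil\eta m\rceil$ channels of one type. For types 2 and 3, choose one witnessing edge for each vertex. These edges are distinct.

Each channel gives a path from the root of an unspoiled in-tree to the root of an unspoiled out-tree, and different channels use different trees. For channel $j$, let $I_j$ and $O_j$ be the leaves of these two trees that remain joined to their roots. Each set contains at least a quarter of the leaves of its tree. Since the channels have one type, $|O_i||I_j|\ge s\ell/16$ for all $i$ and $j$.

Every node of $I_j$ has a path to every node of $O_j$. Hence, if the graph is acyclic, the channels can be renumbered so that no arc runs from $O_i$ to $I_j$ for $i\ge j$.

The leaves of in-trees have no parents in $P$, so their parent sets are independent of the conditioning. By Lemma 2(b) and Equation 3, a suitable numbering exists with probability at most

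$$r!\,\exp\Big(-\frac\kappa2\cdot\frac{r^2}2\cdot\frac{s\ell}{16}\Big)\le e^{mL}e^{-4mL}.\qquad\Box$$

Let $I$ be the set of undamaged vertices that are not channels. Obtain an independent set $J$ from $I$ by deleting one endpoint, chosen arbitrarily, of each edge inside $I$. Let $d$ count the edges that have both sides damaged but are not inside $I$. Let $g$ count the spoiled trees.

**Lemma 7** *If the graph is not leaky, then for every choice of $J$,*

$$(\alpha(H)-|J|)+d+g\le W-f+3\eta m.$$

**Proof:** At least $|V|-|I|-2\eta m$ vertices are damaged. Let $e_I$ be the number of edges inside $I$. Each such edge has both sides damaged, because its endpoints are not channels. Fewer than $\eta m$ edges have no damaged side. Thus, at least $|E|-\eta m+e_I+d$ sides are damaged.

Each damaged vertex or side contributes one to $W$, and each spoiled tree contributes one more. Since $|J|\ge|I|-e_I$, we obtain $W\ge m-|J|-3\eta m+d+g$. Now substitute $f=m-\alpha(H)$. □

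**Corollary 8** *We have $f-4\eta m\le-\ln\phi/L\le f+\eta m$. Moreover, with probability $1-o(1)$ under $\pi$, every choice of $J$ satisfies*

$$(\alpha(H)-|J|)+d+g\le4\eta m. \tag{4}$$

**Proof:** By Lemma 7, a graph that is not leaky has $W\ge f-3\eta m$. Lemmas 5 and 6 therefore give $\phi\le e^{-3mL}+\exp(-L(f-13\eta m/4))$. Together with Lemma 4, this proves the first claim.

Dividing by the bound in Lemma 4, we also get $\pi(\text{leaky})\le e^{-mL}$ and $\pi(W\ge f+\eta m)\le e^{-\eta mL/4}$. Outside these two events, Lemma 7 gives Equation 4. □

### 5.4 The Reduction

**Theorem 9** *There are constants $b,c>0$ with the following property. Fix $0<\epsilon<1/2$, a regular $\kappa$, and any limit $k\ge2$, possibly $k=n-1$. For prior networks with at most two parents and two children per node, consider any one of these tasks:*

- *estimating $Z$ to within a factor $e^{c\lambda}$;*
- *sampling to within total variation distance $1-\epsilon$ of $\pi$;*
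- *estimating an arc probability to within $1/2-\epsilon$;*
- *estimating a causal probability to within $1/2-\epsilon$.*

*Then the following hold.*

*(a) If $\lambda\ge n^\epsilon$, the task is NP-hard under randomized Turing reductions.*

*(b) If $\lambda\ge\ln^3n$, Assumption 1 excludes time $\exp\big(\lambda/(\ln n\,\ln^b\lambda)\big)\,\mathrm{poly}(n)$.*

*(c) If $\lambda/\ln^2n\to\infty$, Assumption 2 excludes time $e^{o(\lambda/\ln n)}\,\mathrm{poly}(n)$.*

**Proof:** Given an instance of GAP-IS, we form a bounded-degree graph $H$ with $m=\Theta(t)$, as described below. We take the least sufficiently large $n$ with $m\le c_0\lambda/\ln n$, and build $P$. Since $\kappa$ is nonincreasing, minimality gives $\lambda/\ln n=\Theta(t)$.

*The constant $Z$.* Take $H=H_0$, and choose $\eta$ so that $5\eta m<\gamma t$. By Equation 2 and Corollary 8, an estimate of $Z$ within a factor $e^{\eta mL}$ determines $\alpha(H)$ to within $5\eta m$. This decides the instance. Moreover, $\eta mL\ge c\lambda$ for a constant $c>0$.

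*Sampling.* Use the same $H$ and $\eta$, and compute $J$ from a sample. On a yes instance, Equation 4 gives $|J|>\alpha_0$ with probability at least $\epsilon-o(1)$. On a no instance, this never happens.

*Arc probabilities.* Let $\zeta=\min(\gamma/2,\epsilon/4)$. The left part of $H$ consists of $H_0$ and additional vertices $p_1,\ldots,p_t$. The right part consists of $q_1,\ldots,q_t$ and $\alpha_0$ further vertices. Order the left part first, and add the edges $e_j=p_jq_j$.

Also add a bipartite graph of constant degree in which any two sets of at least $\zeta t$ vertices in opposite parts are joined by an edge. Explicit expanders provide such graphs in polynomial time [Hoory et al., 2006]. Then choose the constant $\eta$ so that $4\eta m\le\zeta t$.

Suppose that Equation 4 holds. Then $|J|\ge\alpha(H)-\zeta t$ and $d,g\le\zeta t$. Being independent, $J$ has fewer than $\zeta t$ vertices in one of the two parts.

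On a yes instance, choose $J$ by deleting $p_j$ whenever $e_j$ is inside $I$. We have $\alpha(H)\ge\alpha(H_0)+t\ge\alpha_0+t+2\zeta t$, whereas the right part has only $\alpha_0+t$ vertices. Thus, $J$ has fewer than $\zeta t$ vertices on the right, and contains at least $(1-2\zeta)t$ of the $p_j$. For these $j$, the out-side of $e_j$ is damaged, and $e_j$ is not inside $I$. With at most $d$ exceptions, its in-side is undamaged. Hence, at least $(1-3\zeta)t$ of the arcs $a_{e_j}\to w_{e_j}$ are present.

On a no instance, $\alpha(H)\ge\alpha_0+t$, whereas an independent set in the left part has size at most $\alpha_0+t-2\zeta t$. Thus, $J$ has fewer than $\zeta t$ vertices on the left, and contains at least $(1-2\zeta)t$ of the $q_j$. For these $j$, the in-side of $e_j$ is damaged. With at most $g$ exceptions, the arc $a_{e_j}\to w_{e_j}$ is absent. Hence, at most $3\zeta t$ of these arcs are present.

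The average probability of these $t$ arcs is therefore at least $1-3\zeta-o(1)$ on a yes instance, and at most $3\zeta+o(1)$ on a no instance. Comparing the average of their estimates with $1/2$ decides the instance.

*Causal probabilities.* The only child of $a_e$ in $P$ is $w_e$, so any other path from $a_e$ to $w_e$ begins with a new arc. Each new arc has probability at most $\kappa$ under $\pi$, because deleting it from a structure leaves a structure. The arc and causal probabilities of $(a_e,w_e)$ thus differ by at most $\kappa n=o(1)$, and the same reduction applies.

*Running times.* In case (a), $n=\mathrm{poly}(t)$. In case (b), $\ln n=O(\sqrt t)$ and $\ln\lambda=\Theta(\ln t)$, so we would solve GAP-IS in time $\exp(O(t/\ln^bt))$. In case (c), $\ln n=o(t)$, so we would solve it in time $2^{o(t)}$. □

## 6 Elimination of the Logarithmic Factor

The previous construction loses a factor $\ln n$ because each of its decisions deletes an old arc, at a cost of $L$ in log weight. In this section, we encode decisions in the ordering of the nodes instead. Throughout, $\kappa$ is regular and $k=n-1$, so that arcs are independent under $\nu$.

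**Lemma 10** *Suppose that $\lambda\to\infty$. From $\mathrm{poly}(n)$ causal probabilities, each given to within $\epsilon$ and each for a prior network obtained by deleting arcs of $P$, we can compute $\ln Z$ to within $(2\epsilon+o(1))\lambda$.*

**Proof:** Number the nodes in a topological order of $P$. Let $P_i$ retain the arcs of $P$ into $x_1,\ldots,x_i$. Let $N_i$ be the number of proper ancestors of $x_i$ in a structure.

Let $Q$ be either $P_{i-1}$ or $P_i$, and write $Z(Q)$ and $E_Q$ for its constant and expectation. The node $x_i$ has no children in $Q$. Given all other arcs of a structure, its children can be any subset of its $n-1-N_i$ nonancestors. Consequently,

$$Z(Q)\,E_Q\big[(1+\kappa)^{N_i}\big]$$

equals $(1+\kappa)^{n-1}$ times the total weight of the structures in which $x_i$ has no children. In those structures, the parent set of $x_i$ is unconstrained, so this weight is the same for both choices of $Q$.

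Since $\ln E[(1+\kappa)^{N_i}]=\kappa E(N_i)+O(\kappa^2n^2)$, we obtain

$$\ln Z(P_i)-\ln Z(P_{i-1})=\kappa\big(E_{P_{i-1}}(N_i)-E_{P_i}(N_i)\big)+O(\kappa^2n^2).$$

Each expectation is a sum of $n-1$ causal probabilities. Also, Lemma 3 with $R_0=n$ and $R_1=0$ gives $\ln Z(P_0)=n(n-1)\ln(1+\kappa)+O(1)$. Summing over $i$, the total error is at most $2\epsilon\lambda+O(\lambda\kappa n)+O(1)$. □

Next, we turn a formula into a scheduling problem. The objective is total completion time under bipartite precedence constraints, whose approximability is studied by Ambühl et al. (2007). The replacement of clauses by conjunctions follows an idea of Feige (2002).

Given a formula with $t$ variables, create 80 *jobs*, each a set of literals, for every clause $y_1\vee y_2\vee y_3$:

- four copies of each set $\{y_i\}$;
- six copies of each of the six sets $\{y_i,\bar y_j\}$ with $i\ne j$;
- eight copies of each of the four sets obtained from $\{y_1,y_2,y_3\}$ by negating zero or two literals.

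An ordering of the $2t$ literals gives the $i$th literal the position $i/(2t)$. The position of a job is the largest position of its literals. Set $K=1000$, and define the *rank* $h$ of a literal or job to be $\lceil K\cdot\text{position}\rceil$. There are at most $K^{2t}$ rankings. The *cost* of a ranking is the average of $h(j)/K$ over jobs $j$. Let $M$ be the minimum cost.

**Lemma 11** *For large $t$, every satisfiable formula has $M\le53/80+2/K$. A random formula with $K^3t$ clauses has $M\ge54/80-2/K$ with probability $1-o(1)$.*

**Proof:** Given an assignment, order the true literals at random, followed by the false literals at random. Let $\chi_i$ be $1$ if $y_i$ is true and $-1$ otherwise.

Up to $O(1/t)$, a job with $r$ literals, all true, has expected position $r/(2r+2)$. A job with $r\ge1$ false literals has expected position $1/2+r/(2r+2)$. The expected positions of the 80 jobs of a clause thus sum to

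$$\sum_i(2-\chi_i)+\sum_{i<j}(8+\chi_i\chi_j)+(24-\chi_1\chi_2\chi_3)=53+\prod_i(1-\chi_i),$$

up to $O(1/t)$. This is 53 for a satisfied clause. Rounding to ranks adds at most $1/K$ to the cost, which proves the first claim.

For a fixed ordering and a random clause, the corresponding sum is $12\cdot\frac12+36\cdot\frac23+32\cdot\frac34=54$, up to $O(1/t)$. By Hoeffding's inequality, a fixed ranking has cost below $54/80-2/K$ with probability at most $e^{-2Kt}$. A union bound over the rankings proves the second claim. □

**Theorem 12** *There is a constant $c>0$ with the following property. Let $k=n-1$, let $\kappa$ be regular with $\lambda/\ln n\to\infty$, and suppose that Assumption 3 holds. Then no algorithm running in time $e^{o(\lambda)}\mathrm{poly}(n)$ estimates $Z$ to within a factor $e^{c\lambda}$, or causal probabilities to within $c/3$. This holds even for prior networks with at most two parents and two children per node.*

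**Proof:** By Lemma 10, it suffices to treat $Z$. Consider a formula with $K^3t$ clauses, and let $d_y$ be the number of jobs that contain the literal $y$. For a random formula, $E\sum_yd_y^2=O(t)$. By Markov's inequality, there is a constant $C_1$ such that $\sum_yd_y^2\le C_1t$ with probability at least $0.9$. If this condition fails, we decline to refute the formula.

Take the least sufficiently large $n$ with $\lambda\ge100Kt\ln K$. Then $\lambda=\Theta(t)$, $t=o(n)$, and $n=2^{o(t)}$.

Give each literal an in-tree, followed by a path with one node for each job that contains it. Give each job a path with one node for each of its literals, followed by an out-tree. Whenever a literal belongs to a job, add an arc from the corresponding node on the literal's path to the corresponding node on the job's path. The degree bounds hold, and the tree of a literal reaches the tree of a job exactly when the literal belongs to the job.

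Make the in-trees equal in size and as large as possible, subject to having $N_{\rm in}\le n/3$ nodes in all. Do the same for the out-trees, with total $N_{\rm out}$, and pad with isolated nodes. Both totals are at least $n/7$, so

$$\mu=N_{\rm in}N_{\rm out}\ln(1+\kappa)$$

satisfies $\lambda/50\le\mu\le\lambda$. In particular, $K^{2t}\le e^{\mu/K}$.

*A lower bound on $\phi$.* Fix an optimal ranking $h$. Let $F$ be empty, and let $A$ contain all arcs from the tree of a job $j$ to the tree of a literal $y$ with $h(y)\le h(j)$. Then $|A|\le MN_{\rm in}N_{\rm out}$.

Call a linked pair heavy if it runs from an in-tree to an out-tree. Along a sequence of heavy pairs that avoids $A$, the ranks of the literals increase strictly. Such a sequence therefore has length at most $K$. We have $R_1\le n^2/t$, so $\kappa R_1=O(1)$. Counting pairs within trees and pairs that include a path node gives

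$$R_0=O(n\ln n)+O\Big(\frac nt\sum_yd_y(1+d_y)\Big)=O(n\ln n).$$

Lemma 3 now yields $\phi\ge\frac14e^{-\mu M}$.

*An upper bound on $\phi$.* For any constant $\eta>0$, at least $\eta t$ old arcs are absent with probability at most $(2n\kappa)^{\eta t}$. This is at most $e^{-\mu}$ for large $t$. Condition on a pattern with fewer absent old arcs.

Call a literal *intact* if its tree and path are present. Call a job intact if its tree, path, and incoming arcs are present and all its literals are intact. At most $\eta t$ literals are not intact. By the Cauchy–Schwarz inequality, at most $(\eta+\sqrt{\eta C_1})t$ jobs are not intact. Choose $\eta$ so that these exceptions affect at most a fraction $1/K$ of the literal–job pairs.

If the graph is acyclic, order the literals by the positions of their roots in a topological order, and let $h$ be the resulting ranking. Suppose that $y$ and $j$ are intact and $h(y)<h(j)$. An arc from the tree of $j$ to the tree of $y$ would give a path from a later root to an earlier one. All such arcs must therefore be absent.

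These pairs form a fraction at least $M-1/K-1/(2t)-1/K\ge M-3/K$ of all literal–job pairs. A union bound over rankings gives

$$\phi\le e^{-\mu}+K^{2t}e^{-\mu(M-3/K)}\le2e^{-\mu(M-4/K)}.$$

*The conclusion.* By Lemma 11, $-\ln\phi/\mu$ is at most $53/80+2/K+o(1)$ for every satisfiable formula that passes the degree test. It is at least $54/80-6/K-o(1)$ for a fraction $0.9-o(1)$ of all formulas. These bounds differ by more than $4/K$.

With $c=1/(50K)$, an estimate of $\ln Z$ to within $c\lambda\le\mu/K$ separates the two cases. The total time would be $2^{o(t)}$, contrary to Assumption 3. □

## 7 Summary

We have studied the HGC structure prior for regular $\kappa$, with no data and with prior networks having at most two parents and two children per node. Rejection sampling averages over this prior in polynomial time when $\lambda=O(\ln n)$.

First, we showed that a nontrivial estimate of an arc or causal probability is NP-hard when $\lambda\ge n^\epsilon$, for every $k\ge2$. The division between $k=1$ and $k>1$ that HGC describe for search thus appears in the arc probabilities of their prior alone.

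Second, under Gap-ETH and for $\lambda/\ln^2n\to\infty$, we showed that the exponent of rejection sampling is optimal up to a factor of order $\ln n$.

Finally, under Assumption 3, for unrestricted parent sets and a small constant error, we showed that this exponent is optimal up to a constant whenever $\lambda/\ln n\to\infty$.

Our results have three limitations. We have not removed the logarithmic factor under a worst-case assumption. We have proved no lower bound for $\kappa>1/(n\ln^3n)$. Also, the hard prior networks have many ancestor–descendant pairs. When $P$ has at most two parents per node, $k\ge2$, and there are at most $1/(8\kappa)$ linked pairs, Lemma 3 shows that rejection sampling needs at most four trials on average.

## References

[Ambühl et al., 2007] Ambühl, C., Mastrolilli, M., and Svensson, O. Inapproximability results for sparsest cut, optimal linear arrangement, and precedence constrained scheduling. In *Proceedings of FOCS*.

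[Arora et al., 1998] Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45.

[Chickering, 1996] Chickering, D. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer.

[Dinur, 2007] Dinur, I. The PCP theorem by gap amplification. *Journal of the ACM*, 54.

[Dinur, 2016] Dinur, I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128.

[Feige, 2002] Feige, U. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*.

[Harviainen and Koivisto, 2023] Harviainen, J. and Koivisto, M. Revisiting Bayesian network learning with small vertex cover. In *Proceedings of UAI*.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20. Equation numbers refer to Technical Report MSR-TR-94-09.

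[Hoory et al., 2006] Hoory, S., Linial, N., and Wigderson, A. Expander graphs and their applications. *Bulletin of the AMS*, 43.

[Imoto et al., 2004] Imoto, S., Higuchi, T., Goto, T., Tashiro, K., Kuhara, S., and Miyano, S. Combining microarrays and biological knowledge for estimating gene networks via Bayesian networks. *Journal of Bioinformatics and Computational Biology*, 2.

[Impagliazzo et al., 2001] Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

[Kratsch et al., 2015] Kratsch, S., Pilipczuk, M., Pilipczuk, M., and Wahlström, M. Fixed-parameter tractability of multicut in directed acyclic graphs. *SIAM Journal on Discrete Mathematics*, 29.

[Manurangsi and Raghavendra, 2017] Manurangsi, P. and Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proceedings of ICALP*.

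[Meilă and Jaakkola, 2006] Meilă, M. and Jaakkola, T. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*, 16.

[Papadimitriou and Yannakakis, 1991] Papadimitriou, C. and Yannakakis, M. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43.

[Schoenebeck, 2008] Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. In *Proceedings of FOCS*.

[Scutari et al., 2026] Scutari, M., Sato, N., Kawano, S., Yamaguchi, R., and Imoto, S. A causal energy prior for learning directed acyclic graphs. arXiv:2611.33225.

[Talvitie et al., 2019] Talvitie, T., Vuoksenmaa, A., and Koivisto, M. Exact sampling of directed acyclic graphs from modular distributions. In *Proceedings of UAI*.

[Tian and He, 2009] Tian, J. and He, R. Computing posterior probabilities of structural features in Bayesian networks. In *Proceedings of UAI*.

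[Tutte, 1948] Tutte, W. The dissection of equilateral triangles into equilateral triangles. *Proceedings of the Cambridge Philosophical Society*, 44.

[Werhli and Husmeier, 2007] Werhli, A. and Husmeier, D. Reconstructing gene regulatory networks with Bayesian networks by combining expression data with multiple sources of prior knowledge. *Statistical Applications in Genetics and Molecular Biology*, 6.

## Notation

| Symbol | Meaning |
|---|---|
| $P$, $n$, $k$ | The prior network, its number of nodes, and the limit on parents |
| $\kappa$, $\lambda$, $L$ | The penalty per arc, $\kappa n^2$, and $\ln(1/\kappa)$ |
| $\pi$, $Z$ | The structure prior and its normalization constant |
| $\nu$, $\phi$ | The prior without the acyclicity constraint, and its probability of acyclicity |
| $H$, $m$, $f$ | The encoded graph, its number of vertices plus edges, and $m-\alpha(H)$ |
| $s$, $\ell$ | The numbers of leaves in small and large trees |
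| $W$ | The total weight of faults |
| $M$ | The minimum cost of a ranking |
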